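\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{tw}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Sharp lower bounds for numbers of near-maximum\\
insurance claims under stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K_n^*(a)$ be the number of those among the first $n$ claims that lie at a
distance less than $a$ from the largest one, $X_{n:n}$, this claim and its ties
included. We ask how small $K_n^*(a)$ can be kept when the claim sizes form an
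arbitrary strictly stationary sequence. Almost surely on the event
$X_{n:n}\to\infty$, the sum of $1/m$ over all $m\le n$ with $K_m^*(a)\le k$ is at
most $(c_k+o(1))X_{n:n}/a$, where the constant $c_k=(k+1)\log(k+1)-k\log k$ is
best possible. For claims with a given density $e^{-\lambda x+o(x)}$, we identify
the supremum of the upper logarithmic density of such $m$ with the value of an
entropy optimization problem. It is below one exactly when
$\lambda a>\log(k+1)$. For tails thinner than every exponential, $K_n^*(a)$
almost surely tends to infinity along a set of logarithmic density one, although
it need not do so in probability. For normal claims, and for Weibull claims with
shape parameter above one, independence minimizes the upper growth rate of
$\log K_n^*(a)$.
\end{abstract}

\section{Introduction}\label{sec1}

The number of observations lying close to a sample maximum tells whether the
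maximum is an isolated event or one of many of similar size. For independent and
identically distributed (iid) random variables (rv's) it has been examined by,
among others, Pakes and Steutel (1997), Khmaladze et al.\ (1997), Pakes (2000,
2004) and Daly (2025). Li and Pakes (2001) brought it into insurance mathematics,
and Hashorva (2003) admitted certain forms of dependence between the claims. In
the iid case with a continuous, unbounded distribution function $F$, the answer
is governed by the tail. If $(1-F(x+a))/(1-F(x))$ has a limit, then the number of
observations within $a$ of the maximum tends in distribution to one, to a
geometric rv or to infinity, according as this limit is $1$, lies in $(0,1)$ or
is $0$.

We work in the model of Li and Pakes (2001). The claim sizes are
$X_1,X_2,\ldots$, the order statistics of the first $n$ of them are
$X_{1:n}\le\dots\le X_{n:n}$, and $N(t)$ claims have arrived by time $t$. For a
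fixed $a>0$ put
\[
K_n(a)=\sum_{i=1}^n I(X_{n:n}-a<X_i<X_{n:n}),\qquad
K_n^*(a)=\sum_{i=1}^n I(X_i>X_{n:n}-a).
\]
If there are no ties, that is, if $\PP(X_i=X_j)=0$ for $i\ne j$, then
$K_n^*(a)=K_n(a)+1$. We state our bounds for $K_n^*(a)$, because $K_n(a)$
vanishes for every sequence with values in $a\Z$. The examples showing that the
bounds are sharp have no ties.

The work closest to ours is that of Dembi\'nska and Buraczy\'nska (2019), who
considered general strictly stationary claims. They proved that $K_n(a)/n$
converges almost surely, provided that $X_1$ almost surely avoids the conditional
right endpoint of its support and the point at distance $a$ below it. When this
endpoint is infinite, the limit is zero. This is an upper bound on $K_n(a)$, and
it leaves the opposite question open. \emph{Do light tails force near-maximum
claims to appear under stationarity alone, or can dependence keep the largest
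claim isolated?} Related lower bounds are known for jointly Gaussian rv's in the
form of multiple peaks theorems (Chatterjee 2014, Ding et al.\ 2015), and Shen
(2026) gives Gaussian bounds in the other direction. We know of no earlier answer
that uses only stationarity and the distribution of a single claim.

Our aim is to give a sharp answer. For an integer $k\ge1$ let
\[
\Lambda_k(n)=\sum_{m=1}^n\frac{I(K_m^*(a)\le k)}{m}
\]
be the logarithmic time spent with at most $k$ claims near the maximum. The main
result, Theorem~\ref{main}, says that for every strictly stationary sequence,
almost surely on the event $X_{n:n}\to\infty$,
\begin{equation}\label{master}
\Lambda_k(n)\le\frac{X_{n:n}}{a}
\left(\Gamma_k\Big(\frac{a\log n}{X_{n:n}}\Big)+o(1)\right).
\end{equation}
Here $\Gamma_k$ is a concave function, defined by an optimization over finite
probability vectors, which does not depend on the claims. It satisfies
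$\Gamma_k(h)=h$ exactly for $h\le\log(k+1)$, and it tends exponentially fast to
its supremum
\[
c_k=(k+1)\log(k+1)-k\log k .
\]
Thus a maximum can stay isolated only by growing. In the long run, each rise by
$a$ pays for at most $c_k$ units of logarithmic time, and for at most $\log 4$
units if no other claim is to be near the maximum. The constant $c_k$ is attained
by an ergodic sequence for every continuous $F$ that is strictly increasing on a
right half-line (Theorem~\ref{sharp1}). For light tails we obtain the following,
again with no restriction on the dependence beyond stationarity.

\begin{itemize}
\item If the claims have a density $e^{-\lambda x+o(x)}$, then the upper
logarithmic density of $\{n:K_n^*(a)\le k\}$ is almost surely at most
$\Gamma_k(\lambda a)/(\lambda a)$. This bound is best possible for every such
density and all $a$ and $k$ (Corollary~\ref{expo} and Theorem~\ref{sharp2}).
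\item If the tail is thinner than every exponential, then almost surely
$K_n^*(a)\to\infty$ along a set of logarithmic density one
(Corollary~\ref{thin}). Divergence in probability can fail
(Theorem~\ref{sharp1}).
\item If each claim is standard normal, then almost surely
$\limsup_n\log K_n^*(a)/\sqrt{2\log n}\ge a$, with equality for independent
claims. The analogous statement holds for Weibull claims with shape parameter
above one (Theorems~\ref{weibull} and~\ref{iid}).
\end{itemize}

Two ideas are borrowed from other fields. It is a classical fact about ordered
colourings (see Katchalski et al.\ 1995) that $n$ integers, every interval of
which has a unique maximum, take more than $\log_2n$ distinct values, and that
the ruler sequence $1,2,1,3,1,2,1,\ldots$ is extremal. Inequality \eqref{master}
may be seen as a stationary version of this fact in which the maximum is isolated
only part of the time. Its proof adapts the local entropy averages of Hochman and
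Shmerkin (2012), in the spirit of their use for porous measures by Shmerkin
(2012). The gaps between exceedances take the place of dyadic cubes.

Section~\ref{sec2} introduces $\Gamma_k$ and collects facts about these gaps.
Section~\ref{sec3} contains the bounds for samples of deterministic size. In
Section~\ref{sec4} we pass to a random number of claims and to the total value of
near-maximum claims. The extremal sequences are constructed in
Section~\ref{sec5}.

We use the following notation. The number $a>0$ and the integer $k\ge1$ are
fixed, $I(A)$ is the indicator of $A$, and $0\log0=0$. Stationary means strictly
stationary, and a.s.\ means almost surely. In a.s.\ statements, the terms
$o(\cdot)$ and the phrase ``for all large $n$'' may depend on the outcome. A
distribution function is identified with its measure. The upper (lower)
logarithmic density of a set $A$ of positive integers is the upper (lower) limit
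of $(\log n)^{-1}\sum_{m\in A,\,m\le n}1/m$. For sets of real numbers the sum is
replaced by an integral.

\section{Preliminaries}\label{sec2}

We begin with the function $\Gamma_k$. For $x,y\ge0$ let
\[
\eta(x,y)=\int_0^x\!\!\int_0^y\frac{dv\,du}{u+v}
=(x+y)\log(x+y)-x\log x-y\log y ,
\]
so that $c_k=\eta(1,k)$. The function $\eta$ is continuous, concave, homogeneous
of degree one, nondecreasing in each variable and zero on the axes. It is
therefore subadditive in each variable separately, and
\begin{equation}\label{super}
\sum_i\eta(x_i,y_i)\le\eta\Big(\sum_ix_i,\sum_iy_i\Big).
\end{equation}
For a nonnegative vector $d=(d_1,\dots,d_r)$, with $d_i=0$ for $i>r$, put
\[
s_i(d)=d_{i+1}+\dots+d_{i+k},\qquad G_k(d)=\sum_{i=1}^r\eta(d_i,s_i(d)).
\]
Note that $\sum_is_i(d)\le k\sum_id_i$. All probability vectors below have finite
length. The entropy of such a vector $p$, and its entropy truncated at $C>0$, are
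\[
H(p)=\sum_ip_i\log(1/p_i),\qquad H_C(p)=\sum_ip_i\min\{C,\log(1/p_i)\}.
\]

\begin{df}
For $h\ge0$, $\Gamma_k(h)$ is the supremum of $M^{-1}\sum_{t=1}^MG_k(p^t)$ over
all $M\ge1$ and all lists $p^1,\dots,p^M$ of probability vectors with
$M^{-1}\sum_{t=1}^MH(p^t)\le h$.
\end{df}

\begin{lem}\label{lemG}
Let $p$ be a probability vector.
\begin{description}
\item[(i)] $G_k(p)\le c_k$ and $H(p)-G_k(p)\ge\sum_{i'>i+k}p_ip_{i'}$. If $p$
vanishes outside $k+1$ consecutive positions, then $G_k(p)=H(p)$.
\item[(ii)] If $d$ arises from $p$ by replacing entries of total mass $\delta$
with zeros, then $G_k(p)\le G_k(d)+\kappa(\delta)$, where
$\kappa(\delta)=\eta(1,k\delta)+\eta(\delta,k)$.
\item[(iii)] If $p=(1/q,\dots,1/q)$ with $q\ge k+1$, then
$G_k(p)\ge c_k-(k+1)/q$.
\end{description}
\end{lem}

\begin{proof}
The first bound in (i) follows from \eqref{super}. Cut $(0,1]$ into consecutive
intervals $A_i$ of lengths $p_i$. Then
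\[
G_k(p)=\sum_{i<i'\le i+k}\int_{A_i}\int_{A_{i'}}\frac{dv\,du}{v-u}.
\]
The same sum over all pairs $i<i'$ equals $\sum_i\eta(p_i,\sum_{i'>i}p_{i'})$,
which telescopes to $H(p)$. As $v-u\le1$, the rest of (i) follows.

For (ii), write $p=d+d'$. Subadditivity in each variable gives
\[
\eta(p_i,s_i(p))\le\eta(d_i,s_i(d))+\eta(d_i,s_i(d'))+\eta(d_i',s_i(p)).
\]
Sum over $i$ and apply \eqref{super} to the last two terms. Finally, in (iii),
\[
qG_k(p)=(q-k)c_k+\sum_{m=0}^{k-1}\eta(1,m)
=qc_k-k(k+1)\log(1+1/k)\ge qc_k-(k+1).\qedhere
\]
\end{proof}

The function $\kappa$ is continuous, concave and increasing on $[0,\infty)$, with
$\kappa(0)=0$.

\begin{lem}\label{lemGamma}
The function $\Gamma_k$ has the following properties.
\begin{description}
\item[(i)] It is nondecreasing, concave and $1$-Lipschitz, and
$0\le\Gamma_k(h)\le\min\{h,c_k\}$.
\item[(ii)] $\Gamma_k(h)\ge c_k-(k+1)/\lfloor e^h\rfloor$ for $h\ge\log(k+1)$.
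\item[(iii)] $\Gamma_k(h)=h$ if and only if $h\le\log(k+1)$.
\item[(iv)] For every $\eps>0$ there is $C>0$ such that
$G_k(p)\le\Gamma_k(H_C(p))+\eps$ for all probability vectors $p$.
\end{description}
\end{lem}

\begin{proof}
Monotonicity is clear, and the bounds in (i) come from Lemma~\ref{lemG}(i). Two
lists can be repeated until they have equal length and then joined. Hence
$\Gamma_k$ is midpoint concave and, being monotone, concave. Together with
$0\le\Gamma_k(h)\le h$ this gives the Lipschitz property. Part (ii) is
Lemma~\ref{lemG}(iii) with $q=\lfloor e^h\rfloor$.

If $h\le\log(k+1)$, some vector of length $k+1$ has entropy $h$, so
$\Gamma_k(h)=h$. For the converse we show that every $p$ satisfies
\begin{equation}\label{stab}
G_k(p)\le\log(k+1)+\kappa(2\sqrt z),\qquad z=H(p)-G_k(p).
\end{equation}
For $z\ge1$ the right side exceeds $c_k$. For $z<1$, let $i$ be the first index
with $p_1+\dots+p_i>\sqrt z$. The mass of $p$ before position $i$ is at most
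$\sqrt z$. By Lemma~\ref{lemG}(i), so is its mass after position $i+k$. Replacing
these entries with zeros and using Lemma~\ref{lemG}(i),(ii) proves \eqref{stab}.
If now a list has mean entropy at most $h$, and the mean of $G_k$ over it is
$\bar G$, then \eqref{stab} and Jensen's inequality give
$\bar G\le\log(k+1)+\kappa(2(h-\bar G)^{1/2})$. When $\Gamma_k(h)=h$ we may let
$\bar G\to h$, and we get $h\le\log(k+1)$.

To prove (iv), choose $h_0>0$ with $\Gamma_k(h_0)\ge c_k-\eps$ and
$\delta_0\in(0,1)$ with $\kappa(\delta_0)\le\eps$, and set $C=h_0/\delta_0$. Let
$\delta$ be the total mass of the entries of $p$ that are below $e^{-C}$. If
$\delta\ge\delta_0$, then $H_C(p)\ge h_0$ and the claim follows. Otherwise
replace these entries with zeros and write the resulting vector as
$(1-\delta)\tilde p$. Then $(1-\delta)H(\tilde p)\le H_C(p)$. By
Lemma~\ref{lemG}(ii), concavity and $\Gamma_k(0)=0$,
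\[
G_k(p)-\eps\le(1-\delta)\Gamma_k(H(\tilde p))
\le\Gamma_k((1-\delta)H(\tilde p))\le\Gamma_k(H_C(p)).\qedhere
\]
\end{proof}

We turn to stationary sequences. Every such sequence has a two-sided stationary
extension, so we may take $\Z$ as the index set. Let $\xi=(\xi_i,i\in\Z)$ be
stationary and integer-valued, and put
\[
J_n=\max\{\xi_1,\dots,\xi_n\},\qquad T_n=\sum_{i=1}^nI(\xi_i=J_n).
\]
We call $\xi$ \emph{unbounded} if $J_n\to\infty$ a.s. By Poincar\'e's recurrence
theorem, each of the sets
\[
E_j=\{i\in\Z:\xi_i>j\},\qquad j\ge0,
\]
is then a.s.\ unbounded in both directions. A \emph{$j$-block} is an interval of
integers $(u,u']$, where $u<u'$ are consecutive points of $E_j$. Denote by
$\ell_j$ the length of the $j$-block containing $1$, and by
$\tau_j=\min\{i\ge1:\xi_i>j\}$ its right endpoint. For $j\ge1$ this block is a
union of $(j-1)$-blocks. Let $d^{(j)}=(d^{(j)}_1,\dots,d^{(j)}_{r_j})$ be their
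lengths from left to right, let $p^{(j)}=d^{(j)}/\ell_j$, and let $\nu_j$ be the
index of the one that contains $1$. Finally, let $\G_j$ be the sigma-field
generated by the recentred sequence $\xi^{(j)}=(\xi_{\tau_j+i},i\in\Z)$. The next
lemma is a form of the standard argument behind Kac's return time formula.

\begin{lem}\label{lemblocks}
Let $\xi$ be stationary, integer-valued and unbounded.
\begin{description}
\item[(i)] $\G_{j+1}\subseteq\G_j$, and $\ell_j$ and $d^{(j)}$ are
$\G_j$-measurable.
\item[(ii)] Given $\G_j$, the rv $\tau_j$ is uniform on $\{1,\dots,\ell_j\}$.
Equivalently, for $j\ge1$,
\[
\PP(\nu_j=i,\ \tau_{j-1}=x\mid\G_j)=1/\ell_j,
\qquad 1\le i\le r_j,\quad 1\le x\le d^{(j)}_i .
\]
\item[(iii)] A.s., $\tau_j\le\ell_j\le j^2\tau_j$ for all large $j$.
\end{description}
\end{lem}

\begin{proof}
We have $\tau_{j+1}-\tau_j=\min\{i\ge0:\xi^{(j)}_i>j+1\}$, so $\xi^{(j+1)}$ is a
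function of $\xi^{(j)}$. Also $\ell_j=\ell(\xi^{(j)})$, where
$\ell(z)=\min\{i\ge1:z_{-i}>j\}$, and $d^{(j)}$ is read off from $\xi^{(j)}$ in
the same way. This is (i). By stationarity, for any Borel set $A$ and $x\ge1$,
\[
\PP(\tau_j=x,\ \xi^{(j)}\in A)=\PP(\xi\in A,\ \xi_0>j,\ \ell(\xi)\ge x).
\]
For $A\subseteq\{z:\ell(z)=l\}$ the right side is the same for all $x\le l$ and
is zero for $x>l$, which proves (ii). Hence $\PP(\tau_j<\ell_j/j^2)\le j^{-2}$,
and (iii) follows from the Borel--Cantelli lemma.
\end{proof}

Light tails will enter only through the following condition and lemma.

\begin{cond}\label{tail}
For given constants $\lambda>0$ and $\beta\ge1$,
\[
\limsup_{x\to\infty}x^{-\beta}\log\PP(X_1>x)\le-\lambda .
\]
\end{cond}

\begin{lem}\label{lemmax}
If $(X_n,n\ge1)$ is stationary and Condition~\ref{tail} holds, then
$\limsup_nX_{n:n}/(\log n)^{1/\beta}\le\lambda^{-1/\beta}$ a.s.
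\end{lem}

\begin{proof}
For $0<\lambda'<\lambda$ the union bound gives
$\PP(X_{n:n}>(\log n/\lambda')^{1/\beta})\le n^{1-\lambda/\lambda'+o(1)}$. This
is summable along $n=2^m$. Apply the Borel--Cantelli lemma and the monotonicity
of $X_{n:n}$.
\end{proof}

\section{Samples of deterministic size}\label{sec3}

We first treat ties for the maximum of an integer-valued sequence, and then
reduce the general case to this one by rounding. For ties there is an asymptotic
identity, which will serve both for the bounds and for their sharpness.

\begin{tw}\label{identity}
If $\xi$ is stationary, integer-valued and unbounded, then a.s.
\[
\sum_{m=1}^n\frac{I(T_m\le k)}{m}=\sum_{j=1}^{J_n}G_k(p^{(j)})+o(J_n)
\quad\text{as }n\to\infty .
\]
\end{tw}

\begin{proof}
We replace $1/m$ by the weights
$w_m=\int_0^1\int_0^1(m-1+u+v)^{-1}\,dv\,du$. They decrease to zero,
$\sum_m|w_m-1/m|<\infty$, and for integers $x\ge1$, $s\ge0$,
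\begin{equation}\label{weights}
\sum_{m=x}^{x+s-1}w_m=\int_{x-1}^x\int_0^s\frac{dv\,du}{u+v}
=\int_{x-1}^x\log\Big(1+\frac su\Big)\,du .
\end{equation}
For $j\ge1$ set
\[
Y_j=\sum_{m\ge1}w_m\,I(J_m=j,\ T_m\le k),\qquad D_j=Y_j-G_k(p^{(j)}).
\]

\emph{Step 1: moments.} Fix $j$, and write $d=d^{(j)}$ and $s_i=s_i(d)$. Suppose
that $\nu_j=i$ and $\tau_{j-1}=x$. The points of $E_{j-1}$ in $[1,\tau_j]$ are
then $x,\ x+d_{i+1},\ x+d_{i+1}+d_{i+2},\dots,\tau_j$. The sequence $\xi$ exceeds
$j$ at the last of them and equals $j$ at all the others. Hence $J_m=j$ and
$T_m\le k$ hold exactly when $x\le m<x+s_i$, and $Y_j$ is given by
\eqref{weights} with $s=s_i$. Lemma~\ref{lemblocks}(ii) yields
\[
\EE(Y_j\mid\G_j)=\frac1{\ell_j}\sum_i\eta(d_i,s_i)=G_k(p^{(j)}).
\]
Since $\int_0^\infty\log^2(1+s/u)\,du=\pi^2s/3$, the Cauchy--Schwarz inequality
applied to \eqref{weights} also gives
\[
\EE(Y_j^2\mid\G_j)\le\frac1{\ell_j}\sum_i\int_0^{d_i}
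\log^2\Big(1+\frac{s_i}u\Big)du\le\frac{\pi^2}{3\ell_j}\sum_is_i\le4k .
\]
Thus $\EE(D_j\mid\G_j)=0$ and $\EE D_j^2\le4k$.

\emph{Step 2: covariances.} Fix $1\le j<J$. Let $A$ be the set of integers
$y\ge0$ such that the maximum of $\xi_{\tau_j},\dots,\xi_{\tau_j+y}$ lies in
$(j,J]$ and is attained at most $k$ times. This set is finite and
$\G_j$-measurable. As $\xi_i\le j$ for $1\le i<\tau_j$, we can write
\[
\sum_{i=j+1}^JY_i=\sum_{y\in A}w_{\tau_j+y}=\sum_{y\in A}w_{\ell_j+y}+R ,
\]
where, by the monotonicity of the weights and \eqref{weights},
\[
0\le R\le\sum_{y\ge0}(w_{\tau_j+y}-w_{\ell_j+y})
=\sum_{m=\tau_j}^{\ell_j-1}w_m
\le\int_{\tau_j-1}^{\tau_j}\log\frac{\ell_j}u\,du .
\]
By Lemma~\ref{lemblocks}(ii), $\EE R^2\le\int_0^1\log^2u\,du=2$. By
Lemma~\ref{lemblocks}(i), the square integrable rv $\sum_{i=j+1}^JD_i-R$ is
$\G_j$-measurable, so it is orthogonal to $D_j$. Therefore
\[
\EE\Big(D_j\sum_{i=j+1}^JD_i\Big)=\EE(D_jR)\le\sqrt{8k}.
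\]
With $S_J=D_1+\dots+D_J$ we obtain $\EE S_J^2\le(4k+2\sqrt{8k})J$.

\emph{Step 3: convergence.} Chebyshev's inequality and the Borel--Cantelli lemma
give $S_{m^2}/m^2\to0$ a.s. Since $D_j\ge-c_k$, for $m^2\le J\le(m+1)^2$ we have
\[
S_{m^2}-(2m+1)c_k\le S_J\le S_{(m+1)^2}+(2m+1)c_k .
\]
Hence $S_J/J\to0$ a.s. Finally,
\[
\sum_{j=1}^{J_n-1}Y_j\le\sum_{m=1}^nw_mI(T_m\le k)
\le\sum_{j=1}^{J_n}Y_j+\sum_{m<\tau_0}w_m .
\]
Both outer expressions equal $\sum_{j=1}^{J_n}G_k(p^{(j)})+o(J_n)$, because
$0\le G_k\le c_k$ on probability vectors and $J_n\to\infty$.
\end{proof}

The vectors $p^{(j)}$ also carry information about the sample size. We use their
truncated entropies, for which no integrability assumption is needed.

\begin{lem}\label{entropy}
Under the assumptions of Theorem~\ref{identity}, for every $C>0$, a.s.
\[
\sum_{j=1}^{J_n}H_C(p^{(j)})\le\log n+o(J_n).
\]
\end{lem}

\begin{proof}
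The rv $V_j=\min\{C,\log(\ell_j/\ell_{j-1})\}$ is $\G_{j-1}$-measurable. By
Lemma~\ref{lemblocks}(ii),
\begin{equation}\label{pick}
\PP(\nu_j=i\mid\G_j)=p_i^{(j)},\qquad\text{while}\qquad
\ell_{j-1}/\ell_j=p^{(j)}_{\nu_j}.
\end{equation}
So $\EE(V_j\mid\G_j)=H_C(p^{(j)})$. The differences $V_j-H_C(p^{(j)})$ are
therefore centred, orthogonal and bounded by $C$. Their averages tend to zero
a.s., as in Step~3 above. Moreover $\tau_{J_n-1}\le n$, and
Lemma~\ref{lemblocks}(iii) gives, for large $n$,
\[
\sum_{j=1}^{J_n}V_j\le C+\log\ell_{J_n-1}\le C+2\log J_n+\log n .\qedhere
\]
\end{proof}

We can now prove the main result. Put $\Omega_\infty=\{X_{n:n}\to\infty\}$. By
Buraczy\'nska and Dembi\'nska (2018), this is a.s.\ the event that the
conditional right endpoint of the support of $X_1$, given the invariant
sigma-field, is infinite.

\begin{tw}\label{main}
Let $(X_n,n\ge1)$ be a stationary sequence. Then, a.s.\ on $\Omega_\infty$,
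inequality \eqref{master} holds as $n\to\infty$, and in particular
\begin{equation}\label{ck}
\limsup_{n\to\infty}\frac{a\,\Lambda_k(n)}{X_{n:n}}\le(k+1)\log(k+1)-k\log k .
\end{equation}
A.s.\ outside $\Omega_\infty$, we have $\liminf_nK_n^*(a)/n>0$, so that
$\Lambda_k(n)$ stays bounded.
\end{tw}

\begin{proof}
Let $\xi_i=\lceil X_i/a\rceil$. If $i\le n$ and $\xi_i=J_n$, then
$X_i>(J_n-1)a\ge X_{n:n}-a$. Hence
\begin{equation}\label{round}
K_n^*(a)\ge T_n,\qquad X_{n:n}/a\le J_n<X_{n:n}/a+1 .
\end{equation}
By the ergodic theorem, the frequency of a value $j$ in $\xi$ converges a.s.\ to
$f_j=\PP(\xi_1=j\mid\mathcal I)$, where $\mathcal I$ is the invariant
sigma-field. As $\PP(\xi_i=j,f_j=0)=0$ for all $i$ and $j$, a.s.\ every value
that occurs has positive frequency. Outside $\Omega_\infty$ the sequence $J_n$ is
eventually constant, so $\lim_nT_n/n>0$ there. This proves the last assertion.

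The event $\Omega_\infty$ is shift invariant. If it has positive probability,
conditioning on it preserves stationarity, so we may assume that $\xi$ is
unbounded. Fix $\eps>0$ and take $C$ from Lemma~\ref{lemGamma}(iv). Using
Lemma~\ref{lemGamma}(i) and Lemma~\ref{entropy} we get, a.s.,
\[
\frac1{J_n}\sum_{j=1}^{J_n}G_k(p^{(j)})
\le\Gamma_k\Big(\frac1{J_n}\sum_{j=1}^{J_n}H_C(p^{(j)})\Big)+\eps
\le\Gamma_k\Big(\frac{\log n}{J_n}\Big)+\eps+o(1).
\]
Let $\eps\to0$ along a sequence. Theorem~\ref{identity} then gives
\begin{equation}\label{masterT}
\sum_{m=1}^n\frac{I(T_m\le k)}m
\le J_n\Big(\Gamma_k\Big(\frac{\log n}{J_n}\Big)+o(1)\Big)\quad\text{a.s.}
\end{equation}
Since $\Gamma_k$ is nondecreasing and bounded by $c_k$, \eqref{round} and
\eqref{masterT} imply \eqref{master} and \eqref{ck}.
\end{proof}

Theorem~\ref{main} does not involve the claim size distribution. A tail bound
limits the growth of $X_{n:n}$ and so turns it into a statement about densities.

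\begin{co}\label{expo}
Let $(X_n,n\ge1)$ be stationary and satisfy Condition~\ref{tail} with $\beta=1$.
Then
\begin{equation}\label{dens}
\limsup_{n\to\infty}\frac{\Lambda_k(n)}{\log n}
\le\frac{\Gamma_k(\lambda a)}{\lambda a}\quad\text{a.s.}
\end{equation}
If $\lambda a>\log(k+1)$, then $\{n:K_n^*(a)>k\}$ a.s.\ has positive lower
logarithmic density. In particular $\limsup_nK_n^*(a)\ge e^{\lambda a}-1$ a.s.
\end{co}

\begin{proof}
Outside $\Omega_\infty$ the left side of \eqref{dens} is zero. On $\Omega_\infty$
put $h_n=a\log n/X_{n:n}$. Lemma~\ref{lemmax} gives $\liminf_nh_n\ge\lambda a$,
and \eqref{master} reads $\Lambda_k(n)/\log n\le(\Gamma_k(h_n)+o(1))/h_n$. The
function $\Gamma_k(h)/h$ is continuous and nonincreasing, which proves
\eqref{dens}. The second assertion follows from Lemma~\ref{lemGamma}(iii). It
shows that $\limsup_nK_n^*(a)$ a.s.\ differs from every positive integer
$k<e^{\lambda a}-1$.
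\end{proof}

For thinner tails the conclusion extends to the number of claims near any extreme
order statistic,
$K(n-r,n,a)=\sum_{i=1}^nI(X_{n-r:n}-a<X_i<X_{n-r:n})$.

\begin{co}\label{thin}
Let $(X_n,n\ge1)$ be stationary and
\begin{equation}\label{thintail}
x^{-1}\log\PP(X_1>x)\to-\infty\quad\text{as }x\to\infty .
\end{equation}
Then a.s.\ there is a set of logarithmic density one along which
$K_n^*(a)\to\infty$. If there are no ties, then $K(n-r,n,a)\to\infty$ along the
same set for every fixed $r\ge0$.
\end{co}

\begin{proof}
Letting $\lambda\to\infty$ in \eqref{dens}, we see that a.s.\
$\Lambda_k(n)=o(\log n)$ for all $k$. Choose $n_1<n_2<\cdots$ with
$\Lambda_k(n)\le k^{-1}\log n$ for $n\ge n_k$, and discard all
$m\in[n_k,n_{k+1})$ with $K_m^*(a)\le k$. For $n\in[n_k,n_{k+1})$, the sum of
$1/m$ over the discarded $m\le n$ is at most $\Lambda_k(n)$. So the remaining set
has the required properties. Without ties, $K(n-r,n,a)\ge K_n^*(a)-r-1$.
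\end{proof}

The last result of this section gives a rate for tails of Weibull type.

\begin{tw}\label{weibull}
Let $(X_n,n\ge1)$ be stationary and satisfy Condition~\ref{tail} with $\beta>1$.
Then
\begin{equation}\label{rate}
\limsup_{n\to\infty}\frac{\log K_n^*(a)}{(\log n)^{1-1/\beta}}
\ge a\beta\lambda^{1/\beta}\quad\text{a.s.}
\end{equation}
\end{tw}

\begin{proof}
Outside $\Omega_\infty$ the left side is infinite by Theorem~\ref{main}. As in
the proof of that theorem, we may assume that $\xi_i=\lceil X_i/a\rceil$ is
unbounded. Put $y_j=\log\ell_j$. Since $X_{\tau_j}>ja$ and
$\ell_j\ge\tau_j\to\infty$, Lemma~\ref{lemmax} yields
\begin{equation}\label{ylow}
\liminf_{j\to\infty}y_j^{1/\beta}/j\ge a\lambda^{1/\beta}\quad\text{a.s.}
\end{equation}
Let $\rho_j=r_j-\nu_j+1$. The value $j$ occurs exactly $\rho_j-1$ times among
$\xi_1,\dots,\xi_{\tau_j-1}$, and no larger value occurs there. By \eqref{round},
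$\rho_j\le2K^*_{\tau_j-1}(a)$ as soon as $\tau_j\ge2$. For $\eps>0$,
\eqref{pick} gives
\[
\PP\big(\ell_{j-1}/\ell_j<j^{-2}\rho_j^{-1-\eps}\big)
\le j^{-2}\sum_{i\ge1}i^{-1-\eps}.
\]
Hence a.s., for every rational $\eps>0$ and all large $j$,
\begin{equation}\label{yinc}
0\le y_j-y_{j-1}\le(1+\eps)\log\big(2K^*_{\tau_j-1}(a)\big)+2\log j .
\end{equation}
Consider an outcome for which \eqref{ylow} and \eqref{yinc} hold, and suppose
that the left side of \eqref{rate} has a finite value $b$. We have
$\log\tau_j\le y_j$, and $\log j=o(y_j^{1-1/\beta})$ by \eqref{ylow}. So
\eqref{yinc} gives $y_j-y_{j-1}\le(b+o(1))y_j^{1-1/\beta}$. In particular
$y_{j-1}\sim y_j$, and by concavity
\[
y_j^{1/\beta}-y_{j-1}^{1/\beta}
\le\beta^{-1}y_{j-1}^{1/\beta-1}(y_j-y_{j-1})\le b/\beta+o(1).
\]
Summing over $j$ and comparing with \eqref{ylow}, we get
$b\ge a\beta\lambda^{1/\beta}$.
\end{proof}

\section{Samples of random size}\label{sec4}

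We return to claims arriving in continuous time. With $K_0^*(a)=T_0=0$, the
counterpart of $\Lambda_k(n)$ is
\[
\mathcal L_k(t)=\int_1^tI\big(K^*_{N(s)}(a)\le k\big)\,\frac{ds}s .
\]
The arrivals may depend on the claim sizes in any way. We only require the
following condition, which holds, for instance, for renewal processes with
positive finite mean and for mixed Poisson processes with positive intensity.

\begin{cond}\label{arrivals}
$(N(t),t\ge0)$ is a nondecreasing process with nonnegative integer values, and
$N(t)/t\to Z$ a.s., where $0<Z<\infty$ a.s.
\end{cond}

Such a change of time need not preserve the logarithmic density of an arbitrary
set. It is harmless here because the relevant set has at most one interval for
each value of the maximum.

\begin{lem}\label{timechange}
Let Condition~\ref{arrivals} hold and let $\xi$ be integer-valued. Then, a.s.\ on
the event $J_n\to\infty$,
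\[
\int_1^tI(T_{N(s)}\le k)\,\frac{ds}s
=\sum_{m=1}^{N(t)}\frac{I(T_m\le k)}m+o(J_{N(t)})\quad\text{as }t\to\infty .
\]
\end{lem}

\begin{proof}
Let $t_m=\inf\{s:N(s)\ge m\}$. For large $m$ we have $N(t_m-1)<m\le N(t_m+1)$, so
$t_m\sim m/Z$. For each $j$, the integers $m\le N(t)$ with $J_m=j$ and $T_m\le k$
form an interval $[m_1,m_2)$. Suppose that it is not empty. Then
$m_1\ge\tau_{j-1}$, and the times $s\le t$ with $N(s)\in[m_1,m_2)$ form an
interval that begins at $t_{m_1}$ and ends between $t_{m_2-1}$ and $t_{m_2}$.
Hence the contributions of the value $j$ to the integral and to the sum both
equal $\log(m_2/m_1)$, up to errors that tend to zero as $j\to\infty$, uniformly
in $t$. The values below any fixed $j$, and the times with $N(s)=0$, contribute a
bounded amount. Summing over $j\le J_{N(t)}$ completes the proof.
\end{proof}

\begin{tw}\label{random}
Let $(X_n,n\ge1)$ be stationary and let Condition~\ref{arrivals} hold.
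\begin{description}
\item[(i)] A.s.\ on $\Omega_\infty$, as $t\to\infty$,
\[
\mathcal L_k(t)\le\frac{X_{N(t):N(t)}}a
\left(\Gamma_k\Big(\frac{a\log t}{X_{N(t):N(t)}}\Big)+o(1)\right).
\]
\item[(ii)] Under Condition~\ref{tail} with $\beta=1$,
$\limsup_t\mathcal L_k(t)/\log t\le\Gamma_k(\lambda a)/(\lambda a)$ a.s.
Under \eqref{thintail}, $\mathcal L_k(t)=o(\log t)$ a.s.
\end{description}
\end{tw}

\begin{proof}
For (i), combine \eqref{round}, Lemma~\ref{timechange} and \eqref{masterT} with
$n=N(t)$. We may replace $\log N(t)$ by $\log t$, because their difference is
bounded for large $t$ and $\Gamma_k$ is Lipschitz. Outside $\Omega_\infty$,
$\mathcal L_k(t)$ stays bounded by Theorem~\ref{main}. Part (ii) now follows from
(i) and Lemma~\ref{lemmax} as in the proofs of Corollaries~\ref{expo}
and~\ref{thin}.
\end{proof}

This has a consequence for the total value of near-maximum claims,
\[
\mathcal S_t(a)=\sum_{i=1}^{N(t)}X_i\,I(X_{N(t):N(t)}-a<X_i<X_{N(t):N(t)}).
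\]

\begin{co}
Let $(X_n,n\ge1)$ be stationary, have no ties and satisfy \eqref{thintail}, and
let Condition~\ref{arrivals} hold. Then, a.s.\ on $\Omega_\infty$, for every
$D>0$ the set of times $t$ with $\mathcal S_t(a)\le D\,X_{N(t):N(t)}$ has
logarithmic density zero.
\end{co}

\begin{proof}
Once $X_{N(t):N(t)}\ge2a$, we have
$\mathcal S_t(a)\ge\frac12(K^*_{N(t)}(a)-1)X_{N(t):N(t)}$. Apply
Theorem~\ref{random}(ii) with $k\ge2D+1$.
\end{proof}

\section{Examples}\label{sec5}

The examples of this section show that the constants in \eqref{ck}, \eqref{dens}
and \eqref{rate} cannot be improved, even for ergodic sequences with a prescribed
claim size distribution.

\subsection{Ergodic sequences with a given claim size distribution}

Let $\mathcal E(F)$ be the class of stationary ergodic sequences without ties
whose terms have distribution function $F$. The following lemma converts an
integer-valued sequence into a member of $\mathcal E(F)$. The part of $F$ that is
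not needed for this is placed in runs so rare that they come too late to be near
the maximum.

\begin{lem}\label{realize}
Let $\xi$ be stationary, ergodic, integer-valued and unbounded, and let $F$ be
continuous. Let $\Delta_1,\Delta_2,\ldots$ be compact intervals of lengths less
than $a$ with $\min\Delta_{j+1}\ge\max\Delta_j+a$. If
$\PP(\xi_1=j)\le F(\Delta_j)$ for all large $j$, then on an extension of the
probability space there is a sequence in $\mathcal E(F)$ such that a.s.
\[
X_{n:n}\in\Delta_{J_n}\quad\text{and}\quad K_n^*(a)=T_n
\qquad\text{for all large }n .
\]
\end{lem}

\begin{proof}
Choose $j_0\ge0$ such that $\alpha=\PP(\xi_1\le j_0)>0$ and
$\PP(\xi_1=j)\le F(\Delta_j)$ for $j>j_0$. Then
\[
F_0=\alpha^{-1}\Big(F-\sum_{j>j_0}\PP(\xi_1=j)\,F(\,\cdot\mid\Delta_j)\Big),
\]
with terms of weight zero omitted, is a probability measure without atoms. Put
$C_1=(-\infty,1]$, $C_l=(l-1,l]$ for $l\ge2$, and $\pi_l=F_0(C_l)$. Choose
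integers $m_l\ge2$ so large that
\begin{equation}\label{ahead}
\PP\big(J_{m_l}>j_0\text{ and }\min\Delta_{J_{m_l}}\ge l+a\big)\ge1-2^{-l}.
\end{equation}
Consider the following Markov chain on $\{l:\pi_l>0\}$. In state $l$ it stays put
with probability $1-1/m_l$. Otherwise it draws its next state from the
distribution proportional to $(\pi_{l'}/m_{l'})_{l'}$. The chain is irreducible
and aperiodic, and $\pi$ is invariant for it. Its stationary version $(V_i)$ is
therefore mixing. At each step it enters $l$ with probability at most
$\pi_l/m_l$, so
\begin{equation}\label{late}
\PP(V_i=l\text{ for some }1\le i\le m_l)\le2\pi_l .
\end{equation}

Let $(U_i)$ be iid uniform on $(0,1)$, and take $\xi$, $(V_i)$ and $(U_i)$
independent. The sequence $(\xi_i,V_i,U_i)$ is ergodic, being the product of an
ergodic and a mixing sequence. Define $X_i$ as the $U_i$-quantile of
$F(\cdot\mid\Delta_{\xi_i})$ if $\xi_i>j_0$, and of $F_0(\cdot\mid C_{V_i})$
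otherwise. Then $(X_i)$ is stationary and ergodic with marginal $F$. Given $\xi$
and $(V_i)$, its terms are independent and have no atoms, so there are no ties.

By \eqref{ahead}, \eqref{late} and the Borel--Cantelli lemma, there is a.s.\ an
$l^*$ such that for all $l>l^*$ the event in \eqref{ahead} occurs and the event
in \eqref{late} does not. Let $n$ be so large that $J_n>j_0$ and
$\min\Delta_{J_n}\ge l^*+a$. We claim that $X_i\le\min\Delta_{J_n}-a$ for every
$1\le i\le n$ with $\xi_i<J_n$. If $\xi_i>j_0$, this follows from the separation
of the intervals. If $\xi_i\le j_0$, then $X_i\le V_i$, which settles the case
$V_i\le l^*$. If $V_i=l>l^*$, then $n\ge i>m_l$, and so
$\min\Delta_{J_n}\ge l+a$. This proves the claim. The other $T_n$ observations
lie in $\Delta_{J_n}$, whose length is less than $a$, and the lemma follows.
\end{proof}

Our integer-valued sequences are functions of an odometer. Given integers
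$Q_1,Q_2,\ldots\ge2$, put $n_0=1$ and $n_m=Q_1\cdots Q_m$. Consider the compact
group of formal sums $z=\sum_{m\ge1}z_mn_{m-1}$, with digits
$z_m\in\{0,\dots,Q_m-1\}$ and addition with carry. Let $\theta$ have independent
uniform digits $\theta_m$. Then $\theta$ has the Haar distribution, and
$(\theta+i,i\in\Z)$ is stationary and ergodic, because the integers are dense in
the group. For $z\ne0$ let $v(z)$ be the index of the first nonzero digit of $z$.
The sequence
\begin{equation}\label{ruler}
\xi_i=v(\theta+i),\qquad i\in\Z,
\end{equation}
is a.s.\ well defined, and it is a stationary version of a ruler sequence. For
it, $E_j$ is a residue class modulo $n_j$, the vector $p^{(j)}$ is uniform on
$Q_j$ points, and $\PP(\xi_1=j)\le1/n_{j-1}$.

\begin{tw}\label{sharp1}
Let $F$ be continuous, and strictly increasing on some half-line $[x_0,\infty)$.
Then there is a sequence in $\mathcal E(F)$ such that a.s., for every $k\ge1$,
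\[
a\,\Lambda_k(n)/X_{n:n}\to(k+1)\log(k+1)-k\log k\quad\text{as }n\to\infty .
\]
Moreover, there are deterministic $n_1<n_2<\cdots$ such that a.s.\
$K_{n_m}(a)=0$ for all large $m$.
\end{tw}

\begin{proof}
Let $\Delta_j=[u_j,u_j+a/(2j)]$, where $u_1=x_0$ and $u_{j+1}=u_j+a/(2j)+a$. Then
$u_j\sim ja$ and $F(\Delta_j)>0$. Choose $Q_j\to\infty$ so fast that
$1/n_{j-1}\le F(\Delta_j)$ for $j\ge2$, and apply Lemma~\ref{realize} to the
sequence \eqref{ruler}. We get $X_{n:n}\sim aJ_n$. By Lemma~\ref{lemG}(i),(iii),
$G_k(p^{(j)})\to c_k$, so Theorem~\ref{identity} gives
$\Lambda_k(n)\sim c_kJ_n$. Finally, $[1,n_m]$ contains exactly one point of
$E_m$, and hence $T_{n_m}=1$.
\end{proof}

Thus, for every thin-tailed $F$ of this kind, the exceptional set in
Corollary~\ref{thin} is needed, and $K_n^*(a)$ may fail to diverge in
probability.

\subsection{Claims with exponential tails}

The next theorem covers, for example, the exponential, gamma and inverse Gaussian
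distributions.

\begin{tw}\label{sharp2}
Let $F$ have a density $f$ with $f(x)=e^{-\lambda x+o(x)}$ as $x\to\infty$, where
$\lambda>0$.
\begin{description}
\item[(i)] If $\lambda a<\log(k+1)$, then there is a sequence in $\mathcal E(F)$
such that a.s.\ $K_n^*(a)\le k$ for all large $n$.
\item[(ii)] For all $a>0$, $k\ge1$ and $\gamma<\Gamma_k(\lambda a)/(\lambda a)$
there is a sequence in $\mathcal E(F)$ such that
$\liminf_n\Lambda_k(n)/\log n\ge\gamma$ a.s.
\end{description}
\end{tw}

\begin{proof}
Put $h=\lambda a$. For $0<\delta<a$ the intervals
$\Delta_j=[j(a+\delta),j(a+\delta)+\delta]$ satisfy
$F(\Delta_j)=e^{-\lambda(a+\delta)j+o(j)}$. Taking $\delta$ small, we see that
the tail assumption of Lemma~\ref{realize} can be met whenever
\begin{equation}\label{geom}
\PP(\xi_1=j)=O(e^{-h'j})\quad\text{for some }h'>h .
\end{equation}
For (i), use \eqref{ruler} with all $Q_m=k+1$. Then \eqref{geom} holds. Among any
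$k+1$ consecutive points of $E_{j-1}$ one belongs to $E_j$, so $T_n\le k$ for all
$n$.

For (ii), fix $\eps\in(0,1)$ with
$(1-\eps)^3\Gamma_k(h)/((1+\eps)h)>\gamma$. Choose a list $p^1,\dots,p^M$ with
mean entropy at most $h$, over which $G_k$ has mean
$\bar G\ge(1-\eps)\Gamma_k(h)$. Deleting zero entries leaves $H$ unchanged and
does not decrease $G_k$, so we may assume that all entries are positive. Extend
the list periodically by $p^{t+M}=p^t$.

\emph{Step 1: a finite pattern.} Let $B-1$ be a large multiple of $M$, and let
$Q=\lceil e^{(1+\eps)hB}\rceil$. The real interval $(0,Q]$ forms generation $0$.
For $1\le t\le B-1$, generation $t$ is obtained by cutting every interval of
generation $t-1$ in the proportions $p^t$. For $0\le t\le B-1$, let $A_{B-t}$
consist of the endpoints of the intervals of generation $t$, rounded up to
integers. With $A_0=\{0,1,\dots,Q\}$ we have
\[
A_0\supseteq A_1\supseteq\dots\supseteq A_B=\{0,Q\}.
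\]
For $1\le b\le B$ and $y\in\{1,\dots,Q\}$, let $u<u'$ be the consecutive points
of $A_b$ with $u<y\le u'$. Let $q^b(y)$ be the vector of proportions in which
$A_{b-1}$ cuts $(u,u']$. We claim that, for large $B$,
\begin{equation}\label{score}
g:=\frac1Q\sum_{y=1}^Q\sum_{b=1}^BG_k(q^b(y))\ge(1-\eps)^2(B-1)\bar G .
\end{equation}

Rounding changes each length by less than one, and $G_k$ is continuous and
homogeneous. So there is $L$, not depending on $B$, with the following property.
If an interval of generation $t-1$ has length $l\ge L$, then its endpoints and
cut points stay distinct after rounding, and the vector $d$ of rounded lengths
satisfies $G_k(d)\ge(1-\eps)\,l\,G_k(p^t)$. The integers $y$ in the rounded
interval then contribute exactly $G_k(d)$ to $\sum_yG_k(q^{B-t+1}(y))$.

A uniform random point of $(0,Q]$ lies in an interval of generation $B-1$ of
length $Q\exp(-\zeta_1-\dots-\zeta_{B-1})$. Here the $\zeta_t$ are independent
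and uniformly bounded, with $\EE\zeta_t=H(p^t)$, so their sum has mean at most
$hB$. By Chebyshev's inequality, this length is at least $L$ with probability at
least $1-\eps$ when $B$ is large. In every generation, the intervals of length at
least $L$ then have total length at least $(1-\eps)Q$. Summing over $t$ proves
\eqref{score}. By the choice of $\eps$ we can now fix $B$ such that
$g/\log Q\ge\gamma$.

\emph{Step 2: repeating the pattern.} Take the odometer with all $Q_m=Q$, and let
$\xi_i=\psi(\theta+i)$, where
\[
\psi(z)=(v(z)-1)B+\min\{b:z_{v(z)}\notin A_b\}.
\]
The minimum lies in $\{1,\dots,B\}$. This sequence is stationary, ergodic and
unbounded. It satisfies \eqref{geom}, since
$\PP(\xi_1=j)\le Q^{1-j/B}\le Qe^{-(1+\eps)hj}$.

Let $j=(m-1)B+b$ with $m\ge1$ and $0\le b\le B$. Then $\psi(z)>j$ if and only if
$z_1=\dots=z_{m-1}=0$ and $z_m\in A_b$. Thus $E_j$ consists of those $i$ for
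which $\theta+i$ lies in $Q^{m-1}A_b$ modulo $Q^m$. The $j$-block containing $1$
corresponds to the consecutive points $u<u'$ of $A_b$ with $u\le\theta_m<u'$.
Hence $p^{(j)}=q^b(\theta_m+1)$ for $1\le b\le B$. The digits $\theta_m$ are iid
uniform, so the strong law of large numbers gives
$J^{-1}\sum_{j=1}^JG_k(p^{(j)})\to g/B$ a.s. Also $J_n>mB$ for $n\ge Q^m$, whence
$\liminf_nJ_n/\log n\ge B/\log Q$. By Theorem~\ref{identity},
\[
\liminf_{n\to\infty}\frac1{\log n}\sum_{m=1}^n\frac{I(T_m\le k)}m
\ge\frac g{\log Q}\ge\gamma\quad\text{a.s.}
\]
An application of Lemma~\ref{realize} finishes the proof.
\end{proof}

\begin{rem}
Let the claims be exponential with rate $\lambda$, and take $k=1$. If $a$ is
below the median $\lambda^{-1}\log2$, then some sequence in $\mathcal E(F)$ a.s.\
has $K_n(a)=0$ for all large $n$. If $a$ is above the median, then every
stationary sequence without ties with this marginal a.s.\ has $K_n(a)\ge1$ on a
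set of positive lower logarithmic density.
\end{rem}

\subsection{Independent claims}

For iid exponential claims with rate $\lambda$, the spacing $X_{n:n}-X_{n-k:n}$
is distributed as the maximum of $k$ claims. Hence
$\PP(K_n^*(a)\le k)=1-(1-e^{-\lambda a})^k$ for $n>k$, which decays exponentially
in $a$. The extremal density $\Gamma_k(\lambda a)/(\lambda a)$ is asymptotic to
$c_k/(\lambda a)$ as $a\to\infty$. So dependence can make an isolated maximum far
more frequent. By contrast, it cannot lower the growth rate in \eqref{rate}. The
following elementary computation shows this; finer distributional results for
thin-tailed iid samples are given by Pakes (2000).

\begin{tw}\label{iid}
Let the claims be iid, and let $\Psi=-\log(1-F)$ be differentiable for large $x$,
with $\Psi'(x)\sim\lambda\beta x^{\beta-1}$ for some $\lambda>0$ and $\beta>1$.
Then equality holds in \eqref{rate}.
\end{tw}

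\begin{proof}
As $\Psi(x)\sim\lambda x^\beta$, Theorem~\ref{weibull} applies. For large $n$
define $x_n$ by $n(1-F(x_n))=\log^2n$, so that
$x_n\sim(\log n/\lambda)^{1/\beta}$. The number of $i\le n$ with $X_i>x_n-a$ is
binomial with mean
\[
\mu_n=e^{\Psi(x_n)-\Psi(x_n-a)}\log^2n\ge\log^2n .
\]
It exceeds $2\mu_n$ with probability at most $e^{-\mu_n/3}$, by Chernoff's bound.
Also $\PP(X_{n:n}\le x_n)\le e^{-\log^2n}$. Both bounds are summable, so a.s.\
$K_n^*(a)\le2\mu_n$ for all large $n$. By the mean value theorem,
$\log\mu_n\sim a\beta\lambda^{1/\beta}(\log n)^{1-1/\beta}$.
\end{proof}

Theorem~\ref{iid} covers the Weibull distributions with shape parameter
$\beta>1$, and the normal distributions with $\beta=2$ and
$\lambda=1/(2\sigma^2)$, where $\sigma^2$ is the variance. Among all stationary
sequences with one of these marginals, the iid sequence therefore minimizes the
left side of \eqref{rate}.

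\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Buraczy\'nska, A. and Dembi\'nska, A. (2018). A strong ergodic theorem for
extreme and intermediate order statistics. \emph{J. Math. Anal. Appl.} 460.
arXiv:1704.08391.

Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

Daly, F. (2025). Approximations for the number of maxima and near-maxima in
independent data. arXiv:2505.06088.

Dembi\'nska, A. and Buraczy\'nska, A. (2019). The long-term behavior of number of
near-maximum insurance claims. arXiv:1904.03169.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate
deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43,
3468--3493.

Hashorva, E. (2003). On the number of near-maximum insurance claim under
dependence. \emph{Insurance Math. Econom.} 32, 37--49.

Hochman, M. and Shmerkin, P. (2012). Local entropy averages and projections of
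fractal measures. \emph{Ann. of Math.} 175, 1001--1059.

Katchalski, M., McCuaig, W. and Seager, S. (1995). Ordered colourings.
\emph{Discrete Math.} 142, 141--154.

Khmaladze, E., Nadareishvili, M. and Nikabadze, A. (1997). Asymptotic behaviour
of a number of repeated records. \emph{Statist. Probab. Lett.} 35, 49--58.

Li, Y. and Pakes, A.G. (2001). On the number of near-maximum insurance claims.
\emph{Insurance Math. Econom.} 28, 309--323.

Pakes, A.G. (2000). The number and sum of near-maxima for thin-tailed
populations. \emph{Adv. Appl. Probab.} 32, 1100--1116.

Pakes, A.G. (2004). Criteria for convergence of the number of near maxima for
long tails. \emph{Extremes} 7, 123--134.

Pakes, A.G. and Steutel, F.W. (1997). On the number of records near the maximum.
\emph{Austral. J. Statist.} 39, 179--192.

Shen, S. (2026). Near-optimal clusters in dependent Gaussian vectors.
arXiv:2612.44832.

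Shmerkin, P. (2012). The dimension of weakly mean porous measures: a
probabilistic approach. \emph{Int. Math. Res. Not.} arXiv:1010.1394.

\endgroup

\end{document}
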